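# A Cascade Proof of Stability for Observer Based Vehicle Platoons With Arbitrarily Small Time Headway

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platoon of identical vehicles with known linear third-order dynamics under the extended state observer based control law of Liu, Li, Gu and Dai. We give a short proof of their result that, for every positive time headway, suitable gains yield both closed-loop and $\mathcal L_2$ string stability. A change of variables shows that each observer is driven by the preceding vehicle alone. Closed-loop stability then reduces to two cubic polynomials, with no bound on the feedforward gain, and the triangle inequality verifies an explicit string stable design. We also recover the original parameter ranges, with two corrections supported by counterexamples. Exponential convergence is asserted when the leader's input decays exponentially, and the original gain threshold for string stability must be either accompanied by a sign condition or modified.

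*Key words:* Vehicle platoon; Constant time headway; Extended state observer; Cascade; String stability.

## 1 Introduction

Under the constant time headway policy, a shorter headway makes a platoon denser, but makes it harder to keep spacing errors from growing along the string. For predecessor following, this trade-off is usually studied through one scalar transfer function (Klinge & Middleton, 2009; Naus et al., 2010; Farnam & Sarlette, 2018), with the platoon regarded as a cascade (Ploeg et al., 2014). Feedforward of the predecessor's acceleration helps, but normally requires communication. Ploeg et al. (2015) used an on-board estimate instead, which enters their analysis as a filtered version of the true acceleration.

Liu et al. (2020) obtained such an estimate from a linear extended state observer (Han, 1995; Gao, 2003). Their main result is that this control law can achieve closed-loop and $\mathcal L_2$ string stability for any positive headway. It has three parts:

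- Their Theorem 1 gives a range for closed-loop stability. The proof bounds a perturbation of a $6N\times6N$ matrix by a stability radius, which restricts the feedforward gain in terms of the number $N$ of followers.
- Their Theorem 2 gives a range for string stability. The proof expands the modulus of a sixth-order transfer function.
- Their Remark 2 uses a limiting argument to find gains in both ranges.

In this paper, we replace their estimation errors by coordinates in which the follower's own motion disappears from its observer. This simplifies all three parts.

1. The closed-loop matrix becomes block triangular. No perturbation estimate is needed, and the restriction on the feedforward gain disappears (Theorem 1).
2. The transfer function splits into a feedback term and a filtered feedforward term. The string stability range follows from one identity, which also shows that this range implies closed-loop stability (Theorem 2).
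3. Explicit gains for any headway are verified in a few lines, independently of Theorem 2 (Theorem 3).

The only tools are the Routh criterion for a cubic and variation of constants. Two details of the original statements are false as printed; Remarks 1 and 2 identify and correct them. The separate results of Liu et al. (2020) on parameter uncertainties are not treated here.

Several ingredients come from earlier work. The cascade and filter viewpoints are those cited above. Testing a frequency polynomial coefficient by coefficient is the idea of Liu et al. (2020), and is built into their thresholds. Cancelling a lag by a controller zero and detecting instability by a crossing of the imaginary axis are classical devices. Lefeber et al. (2020) and Wijnbergen & Besselink (2020) remove the vehicle lag by input-output linearization. For a different controller with actuation delay, Ma et al. (2025) also show that their string stability conditions imply internal stability.

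Section 2 states the problem, and Section 3 derives the cascade. Section 4 contains the theorems, whose proofs are in the appendices. Section 5 gives a counterexample to the printed string stability range, and Section 6 concludes.

Throughout, $\hat f$ is the Laplace transform of $f$, $j^2=-1$, and $\|G\|_\infty=\sup_{\omega\in\mathbb R}|G(j\omega)|$. A polynomial or matrix is Hurwitz if all its roots or eigenvalues have negative real part. By the Routh criterion, a cubic $c_3s^3+c_2s^2+c_1s+c_0$ with positive coefficients is Hurwitz if and only if $c_2c_1>c_3c_0$.

## 2 Problem formulation

The leader $i=0$ and the followers $i=1,\dots,N$ obey

$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i. \tag{1}$$

Here $p_i,v_i,a_i,u_i$ are position, velocity, acceleration and input, and the lag $\tau>0$ is known. Given a headway $h>0$ and a standstill distance $r$, put

$$e_i=p_{i-1}-p_i-r-hv_i,\qquad v_{d,i}=v_{i-1}-v_i.$$

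Thus $\dot e_i=v_{d,i}-ha_i$. Let $G_{ei}=\hat e_i/\hat e_{i-1}$, computed with zero initial spacing errors, velocity differences, accelerations and observer states. There are two objectives.

**A. Closed-loop stability:** for every initial state, $e_i\to0$ and $v_i-v_0\to0$ for $i=1,\dots,N$ whenever $u_0\to0$.

**B. $\mathcal L_2$ string stability:** $\|G_{ei}\|_\infty\le1$ for $i=2,\dots,N$.

## 3 Cascade form of the observer based control law

The observer and controller of Liu et al. (2020) are

$$\begin{aligned}
\dot z_{1,i}&=z_{2,i}+\beta_1(v_{d,i}-z_{1,i}),\\
\dot z_{2,i}&=z_{3,i}+\beta_2(v_{d,i}-z_{1,i})+(a_i-u_i)/\tau,\\
\dot z_{3,i}&=\beta_3(v_{d,i}-z_{1,i}),
\end{aligned}\tag{2}$$

$$u_i=k_pe_i+k_v(v_{d,i}-ha_i)+k_a(z_{2,i}+a_i). \tag{3}$$

We always take $k_p,k_v,\beta_1,\beta_2,\beta_3>0$, and allow any real $k_a$.

By (1), the term $(a_i-u_i)/\tau$ in (2) equals $-\dot a_i$. It therefore cancels if we use $z_{2,i}+a_i$ as a state. Define

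$$Y_i=(y_{1,i},y_{2,i},y_{3,i})^T=(z_{1,i}-v_{d,i},\ z_{2,i}+a_i,\ z_{3,i})^T,\qquad X_i=(e_i,v_{d,i},a_i)^T.$$

This change of variables is invertible, and (1)–(3) become

$$\dot Y_i=\mathcal HY_i-\begin{bmatrix}a_{i-1}\\0\\0\end{bmatrix},\qquad
\dot X_i=\mathcal AX_i+\begin{bmatrix}0\\a_{i-1}\\k_ay_{2,i}/\tau\end{bmatrix}, \tag{4}$$

where

$$\mathcal H=\begin{bmatrix}-\beta_1&1&0\\-\beta_2&0&1\\-\beta_3&0&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}0&1&-h\\0&0&-1\\k_p/\tau&k_v/\tau&-(1+hk_v)/\tau\end{bmatrix}.$$

With $K(s)=k_p+k_vs$, the characteristic polynomials are

$$\begin{aligned}
B(s)&=\det(sI-\mathcal H)=s^3+\beta_1s^2+\beta_2s+\beta_3,\\
P(s)&=\tau\det(sI-\mathcal A)=\tau s^3+(1+hk_v)s^2+(k_v+hk_p)s+k_p\\
&=s^2(\tau s+1)+(1+hs)K(s).
\end{aligned}$$

**Lemma 1.** *For $i=2,\dots,N$, we have $G_{ei}=G$, where*

$$G(s)=\frac{K(s)+k_as^2F(s)}{P(s)},\qquad F(s)=\frac{\beta_2s+\beta_3}{B(s)}. \tag{5}$$

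**Proof.** The last two rows of the equation for $Y_i$ give $s^2\hat y_{2,i}=-(\beta_2s+\beta_3)\hat y_{1,i}$. The first row then gives $B\hat y_{1,i}=-s^2\hat a_{i-1}$, so $\hat y_{2,i}=F\hat a_{i-1}$. By (1), (3) and the definition of $e_i$,

$$(\tau s+1)\hat a_i=K\hat e_i+k_aF\hat a_{i-1},\qquad s^2\hat e_i=\hat a_{i-1}-(1+hs)\hat a_i.$$

Eliminating $\hat e_i$ yields $\hat a_i=G\hat a_{i-1}$ for all $i\ge1$. The second equation then gives $\hat e_i=G\hat e_{i-1}$ for $i\ge2$. ∎

## 4 Stability analysis of the platoon

**Theorem 1.** *Let $h>0$, $N\ge1$ and $k_a\in\mathbb R$. The system matrix of the closed loop (4) is Hurwitz if and only if*

$$\beta_1\beta_2>\beta_3,\qquad (1+hk_v)(k_v+hk_p)>\tau k_p. \tag{6}$$

*In that case objective A holds. If moreover $u_0$ decays exponentially, in particular if it vanishes after a finite time, then all $e_i$ and $v_i-v_0$ decay exponentially.*

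See Appendix B for the proof.

**Remark 1.** The second inequality in (6) is automatic for $h\ge\tau$. For $h<\tau$ it reads

$$k_v>\frac{\sqrt{(1-k_ph^2)^2+4k_ph\tau}-(1+k_ph^2)}{2h}.$$

So (6) is the parameter range in Theorem 1 of Liu et al. (2020), with the bound on $k_a$ removed.

That theorem asserts exponential convergence assuming only $u_0\to0$ and $\dot u_0\to0$. No choice of gains can achieve this. Take $u_0=1/(1+t)$. Then $a_0\to0$ and $\frac{d}{dt}(v_0+\tau a_0)=u_0$, so $v_0\to\infty$. If $e_1$ and $v_1-v_0$ decayed exponentially, then $p_0-p_1$ would converge. So would $hv_1=p_0-p_1-r-e_1$, and hence $v_0$, a contradiction.

For the string stability range, write

$$(k_p,k_v,k_a)=k(\mu_p,\mu_v,\mu_a),\qquad(\beta_1,\beta_2,\beta_3)=(3\omega_o,3\omega_o^2,\omega_o^3), \tag{7}$$

with $k,\mu_p,\mu_v,\mu_a,\omega_o>0$. The constants $\alpha_l,\gamma_l,\rho_l,\theta_l$ are those of Liu et al. (2020) and are listed in Appendix A. They do not depend on $k$.

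**Theorem 2.** *Let $h>0$, and let the gains in (2)–(3) have the form (7).*

*(i) If $\alpha_3>0$, $\alpha_4>0$ and*

$$k\ge\max\Big\{\theta_1,\theta_2,\theta_3,\theta_4,\frac{2}{h^2\mu_p+2\mu_a}\Big\}, \tag{8}$$

*then (6) and both objectives A and B hold for every $N$.*

*(ii) Suppose instead, with no condition on the sign of $\alpha_3$, that*

$$\mu_v>\frac{\sqrt3\,\mu_a}{h},\qquad \omega_o>\frac{16\mu_v\mu_a}{3h^2\mu_v^2-9\mu_a^2}. \tag{9}$$

*Put $\lambda=2\mu_a^2/h^2$. The same conclusions hold under (8) if the thresholds are computed with $\alpha_2-\lambda$, $\alpha_3+2\lambda\omega_o^2$, $\alpha_4-\lambda\omega_o^4$ in place of $\alpha_2,\alpha_3,\alpha_4$.*

See Appendix C for the proof.

**Remark 2.** Theorem 2 of Liu et al. (2020) assumes (8), (9) and $\mu_v>2\mu_a/h^2$. Its proof uses the last inequality as though it were $\mu_p>2\mu_a/h^2$. With that reading, (9) gives $\alpha_3,\alpha_4>0$ by inspection, so part (i) contains their theorem.

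With the literal reading, part (i) still covers every case with $\alpha_3>0$. For $\alpha_3=0$ the printed $\theta_3$ is undefined, and for $\alpha_3<0$ the printed conclusion can fail (Section 5). Part (ii) supplies a valid threshold in these remaining cases.

Theorem 2 already gives gains meeting both objectives for each $h>0$. The next theorem does so directly, for any stable observer.

**Theorem 3.** *Let $h>0$ and $\beta_1\beta_2>\beta_3$. If*

$$k_p\ge4/h^2,\qquad k_v=\tau k_p,\qquad |k_a|\le1/\|F\|_\infty, \tag{10}$$

*then (6) and both objectives A and B hold for every $N$. For the observer gains in (7), any $|k_a|\le1/\sqrt3$ is admissible, whatever the value of $\omega_o$.*

See Appendix D for the proof.

**Remark 3.** The choice $k_a=0$ is allowed in (10). In the model (1), feedback alone therefore permits arbitrarily small headways, with gains of order $h^{-2}$.

## 5 Numerical example

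We show that the literal reading in Remark 2 is false. Take

$$h=\omega_o=k=1,\qquad\tau=20,\qquad(\mu_p,\mu_v,\mu_a)=(1,41,7).$$

Then (9) and $\mu_v>2\mu_a/h^2$ hold, since $41>14>7\sqrt3$ and $1>4592/4602$. Appendix A gives the following values.

| $l$ | $\alpha_l$ | $\gamma_l$ | $\rho_l$ | $\theta_l$ |
|---|---|---|---|---|
| 1 | 1681 | −1598 | 1201 | $0$ |
| 2 | 5044 | −4796 | 1203 | $0$ |
| 3 | −29 | −4800 | 403 | negative |
| 4 | 1719 | −1604 | 1 | less than $1604/1719$ |

The last entry in (8) is $2/15$, so (8) holds too. However, $F(j)=\tfrac12-j$, and (5) gives

$$|G(j)|^2=\left|\frac{-\frac52+48j}{-41+22j}\right|^2=\frac{9241}{8660}>1.$$

## 6 Conclusion

For identical vehicles with known dynamics (1), the extended state observer acts as a filter on the predecessor's acceleration and lies outside the follower's feedback loop. Closed-loop stability is therefore decided by two cubics, independently of the feedforward gain and the platoon length. The same structure gives the corrected string stability range of Liu et al. (2020) and an explicit design for every positive headway.

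## Appendix A. Parameters in Theorem 2

Write $w=\omega_o$.

| $l$ | $\alpha_l$ | $\gamma_l$ | $\rho_l$ |
|---|---|---|---|
| 1 | $h^2\mu_v^2$ | $2(h-\tau)\mu_v-2h\tau\mu_p$ | $3\tau^2w^2+1$ |
| 2 | $3h^2\mu_v^2w^2+h^2\mu_p^2$ | $3\gamma_1w^2-2\mu_p$ | $3\tau^2w^4+3w^2$ |
| 3 | $(3h^2\mu_v^2-9\mu_a^2)w^4-16\mu_a\mu_vw^3+(3h^2\mu_p^2-6\mu_a\mu_p)w^2$ | $3\gamma_1w^4-6\mu_pw^2$ | $\tau^2w^6+3w^4$ |
| 4 | $(h^2\mu_v^2-\mu_a^2)w^6+(3h^2\mu_p^2+12\mu_a\mu_p)w^4$ | $\gamma_1w^6-6\mu_pw^4$ | $w^6$ |

Set $\theta_l=\big(\sqrt{\gamma_l^2-4\alpha_l\rho_l}-\gamma_l\big)/(2\alpha_l)$ if the radicand is nonnegative, and $\theta_l=0$ otherwise. If $\alpha_l>0$, then $\alpha_lk^2+\gamma_lk+\rho_l\ge0$ for all $k\ge\theta_l$.

## Appendix B. Proof of Theorem 1

Order the states as $Y_1,X_1,\dots,Y_N,X_N$. By (4), they obey a linear system with input $a_0$. Its matrix is block lower triangular, with diagonal blocks $\mathcal H,\mathcal A,\dots,\mathcal H,\mathcal A$. It is thus Hurwitz exactly when $B$ and $P$ are, which by the Routh criterion is (6).

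By variation of constants, the state of a linear system with a Hurwitz matrix tends to zero if its input does, and exponentially if its input does so exponentially. Apply this first to $\tau\dot a_0=-a_0+u_0$ and then to (4). Finally, $v_0-v_i=v_{d,1}+\dots+v_{d,i}$. ∎

## Appendix C. Proof of Theorem 2

Put $w=\omega_o$, $s=j\omega$ and $x=\omega^2>0$. Since $P=k_p-(1+hk_v)x+j\omega(k_v+hk_p-\tau x)$, we have

$$|P|^2-|K|^2=x(\tau^2x^2+cx+d),$$

where

$$c=(1+hk_v)^2-2\tau(k_v+hk_p)=\alpha_1k^2+\gamma_1k+1,\qquad d=h^2k_p^2-2k_p.$$

By (7), $F=w^2(w+3s)/(w+s)^3$, so

$$F=\frac{w^2(w^4+6w^2x-3x^2-8jw\omega x)}{(x+w^2)^3},\qquad |F|^2=\frac{w^4(w^2+9x)}{(x+w^2)^3}.$$

The numerator $M=K-k_axF$ of $G$ satisfies $|M|^2=|K|^2-2k_ax\operatorname{Re}(F\overline K)+k_a^2x^2|F|^2$. Therefore

$$\begin{aligned}
\frac{(x+w^2)^3}{x}\big(|P|^2-|M|^2\big)={}&(x+w^2)^3(\tau^2x^2+cx+d)+2k_ak_pw^2(w^4+6w^2x-3x^2)\\
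&-16k_ak_vw^3x^2-k_a^2w^4x(w^2+9x).
\end{aligned}\tag{11}$$

The right side is $\tau^2x^5+q_1x^4+q_2x^3+q_3x^2+q_4x+q_5$, with

$$\begin{aligned}
q_1&=3\tau^2w^2+c,\\
q_2&=3\tau^2w^4+3w^2c+d,\\
q_3&=\tau^2w^6+3w^4c+3w^2d-6k_ak_pw^2-16k_ak_vw^3-9k_a^2w^4,\\
q_4&=w^6c+3w^4d+12k_ak_pw^4-k_a^2w^6,\\
q_5&=w^6k_p(h^2k_p+2k_a-2).
\end{aligned}$$

Substituting (7) gives $q_l=\alpha_lk^2+\gamma_lk+\rho_l$ for $l\le4$.

**(i)** All four $\alpha_l$ are positive, so (8) gives $q_1,\dots,q_5\ge0$. Since $\tau^2x^5>0$,

$$|P(j\omega)|>|M(j\omega)|\qquad\text{for all }\omega\ne0. \tag{12}$$

Together with $G(0)=1$ and Lemma 1, this proves objective B.

The first inequality in (6) is $9w^3>w^3$. The second is $(1+h\mu_vk)(\mu_v+h\mu_p)>\tau\mu_p$. If it failed, we could increase $k$ until equality held, preserving (8) and hence (12). At equality,

$$P(s)=(\tau s+1+hk_v)\Big(s^2+\frac{k_p}{1+hk_v}\Big)$$

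has a nonzero imaginary root, contradicting (12). So (6) holds, and Theorem 1 gives objective A.

**(ii)** Subtracting the nonnegative quantity $\lambda k^2x(x-w^2)^2$ from the right side of (11) makes exactly the stated replacements. The proof of (i) therefore applies once the three new constants are shown to be positive.

By (9), $3h^2\mu_vw>16\mu_a$, so $h^2\mu_v^2w^2>14\lambda$. Hence $\alpha_2>\lambda$ and $\alpha_4>\frac23h^2\mu_v^2w^6>\lambda w^4$. Also by (9),

$$\alpha_3>(3h^2\mu_p^2-6\mu_a\mu_p)w^2\ge-3\mu_a^2w^2/h^2>-2\lambda w^2.\qquad∎$$

## Appendix D. Proof of Theorem 3

Since $K=k_p(\tau s+1)$, we have $P=(\tau s+1)(s^2+hk_ps+k_p)$, which is Hurwitz. So (6) holds, and Theorem 1 gives objective A.

Divide the numerator and denominator of (5) by $\tau s+1$. On the imaginary axis, $|k_aF|\le1\le|\tau s+1|$. The triangle inequality gives

$$|G(j\omega)|\le\frac{k_p+\omega^2}{|k_p-\omega^2+jhk_p\omega|}=\frac{k_p+\omega^2}{\sqrt{(k_p+\omega^2)^2+k_p(h^2k_p-4)\omega^2}}\le1,$$

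which is objective B. For the observer gains in (7), put $\xi=\omega^2/\omega_o^2$. Then $|F(j\omega)|^2=(1+9\xi)/(1+\xi)^3\le3$, which proves the last assertion. ∎
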